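# A Short Proof of Consistency for Match-Length Entropy Estimators under the Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** – Kontoyiannis, Algoet, Suhov and Wyner showed that three normalized averages of match-lengths converge to $1/H$, almost surely and in $L^1$, for every finite-alphabet stationary ergodic process that has entropy rate $H>0$ and satisfies a Doeblin condition. We give a short proof of their theorem, including the lower bound that holds without the Doeblin condition. It consists of a union bound, a counting argument, and Birkhoff's ergodic theorem. The theorems of Ornstein-Weiss, Shannon-McMillan-Breiman and Maker are not used.

**Index Terms** – Entropy rate, match-lengths, Doeblin condition, ergodic theorem.

## I. Introduction

The lower the entropy of a source, the longer the strings that it repeats. To make this precise, let $\{X_i\}_{i\in\mathbf Z}$ be a stationary ergodic process with finite alphabet $\mathcal A$, realized on $\mathcal A^{\mathbf Z}$ with distribution $P$ and shift $T$. Write $X_i^j=(X_i,\ldots,X_j)$ and take logarithms to base 2. The entropy rate is $H=E\{-\log P(X_0|X_{-\infty}^{-1})\}$. For $n\ge1$ put

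$$L_n=1+\max\{l:\ 0\le l\le n,\ X_0^{l-1}=X_{-j}^{-j+l-1}\text{ for some } l\le j\le n\},\qquad \Lambda_i^n=L_n\circ T^i .$$

Thus $\Lambda_i^n>k$ exactly when the word $X_i^{i+k-1}$ has a copy inside the window $X_{i-n}^{i-1}$.

For $H>0$, the ratio $L_n/\log n$ tends to $1/H$. This is due to Wyner and Ziv [16] in probability, and to Ornstein and Weiss [12] almost surely. Grassberger [6] proposed estimating $H$ from an average of match-lengths. Shields [14] showed that this estimator can fail for a general ergodic process, and its consistency under a Doeblin condition was proved by Kontoyiannis and Suhov [9] and by Quas [13]. Kontoyiannis, Algoet, Suhov and Wyner [8] then considered, for $n\ge2$, the averages

$$a_n=\frac1n\sum_{i=1}^n\frac{\Lambda_i^n}{\log n},\qquad b_n=\frac1n\sum_{i=2}^n\frac{\Lambda_i^i}{\log i},\qquad c_n=\frac1n\sum_{i=1}^n\frac{\Lambda_i^i}{\log n}.$$

In Section II we give a new proof of their main result. Sections III and IV record what the same proof yields under weaker hypotheses and for countable alphabets. Random fields, which are also studied in [8], are not treated here.

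**Theorem 1** ([8]). *Suppose $\{X_i\}$ is stationary and ergodic, with a finite alphabet and $H>0$. Then each of $a_n$, $b_n$, $c_n$ has lower limit at least $1/H$, almost surely. All three converge to $1/H$, almost surely and in $L^1$, under the following additional assumption.*

**Doeblin Condition (DC):** *For some integer $r\ge1$ and some $\beta\in(0,1)$,*

$$P\{X_0=s\,|\,X_{-\infty}^{-r}\}\le\beta\quad\text{a.s., for every } s\in\mathcal A .$$

**Remarks:**

*1. What is quoted.* Apart from elementary probability, we use two textbook facts. The first is Birkhoff's ergodic theorem [10]: for integrable $f$, the averages $n^{-1}\sum_{i=1}^n f\circ T^i$ converge to $Ef$ almost surely and in $L^1$. The second is that

$$H_q:=E\{-\log P(X_0|X_{-q}^{-1})\}\to H\quad\text{as } q\to\infty; \tag{1}$$

see [3, Section 16.8]. The short proof of (1) is recalled in Section IV.

*2. What is simplified.* The proof in [8], which is also the basis of the later treatment in [5], has four parts: the Ornstein-Weiss theorem, a separate tail estimate that dominates $L_n/\log n$, Maker's ergodic theorem [11], and a further argument to pass from $b_n$ to $c_n$. The shortest proof of the first part that we know is due to Kontoyiannis [7] (see also [4]). It combines Kac's lemma, a converse estimate, the Borel-Cantelli lemma and the Shannon-McMillan-Breiman theorem.

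Two observations shorten this route. First, if a match is measured in bits of conditional information, a single inequality gives both the sharp upper bound on $L_n/\log n$ and its domination. Second, the lower bound for $c_n$ follows by counting words, and it implies the other two lower bounds. No almost sure lower bound on $L_n$ itself is needed.

*3. Sources of the ideas.* Comparing recurrence with the conditional probability of a block given the past is the idea of [7], and Lemma 1 below is a variant of the estimate there. Instead of fixing the block length, we stop when the information first crosses a level and sum over lags. This gives one integrable error term for all window sizes. That linear growth of conditional information forces logarithmic match-lengths is the theme of Shields' work on finite-energy processes [15]. Counting typical words is a standard device in this subject (cf. [14], [16]), and the Markov approximation used for it is that of Algoet and Cover [1]. Finally, the tail supremum $\Phi_m$ below is the familiar device behind the theorems of Maker [11] and Breiman [2], also used in the appendix of [8]. We need it in one direction only.

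## II. Proof of Theorem 1

Let $S_0=0$, and for $k\ge1$ let

$$S_k=-\log P(X_0^{k-1}|X_{-\infty}^{-1})$$

be the information in the next $k$ symbols, given the past. We have $S_1\ge0$ and $ES_1=H$. By the chain rule and stationarity,

$$S_k=\sum_{j=0}^{k-1}S_1\circ T^j\quad\text{a.s.} \tag{2}$$

We need two lemmas, neither of which assumes (DC). The first says that the longest match carries little more than $\log n$ bits.

**Lemma 1.** *For each $\epsilon>0$ there is an integrable random variable $V_\epsilon\ge0$ such that, almost surely,*

$$S_{L_n-1}\le(1+\epsilon)\log n+V_\epsilon\quad\text{for all } n\ge1 .$$

**Lemma 2.** *Almost surely, $\liminf_n c_n\ge1/H$.*

**Proof of Theorem 1:** The match-length $L_n$ is nondecreasing in $n$, and $L_n\le n+1$. Hence

$$c_n\le a_n\qquad\text{and}\qquad c_n\le b_n+2/n, \tag{3}$$

so all three lower bounds follow from Lemma 2.

For the upper bounds, let $h>0$ and put $D_h=\sup_{k\ge0}(hk-S_k)$. Lemma 1 gives

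$$h(L_n-1)\le(1+\epsilon)\log n+V_\epsilon+D_h\quad\text{for all } n\ge1. \tag{4}$$

We apply (4) twice. By (2) and the ergodic theorem, $S_k/k\to H$, so $D_h$ is almost surely finite when $h<H$. Divide (4) by $h\log n$, let $n\to\infty$, and then let $\epsilon\downarrow0$ and $h\uparrow H$ along sequences. This yields

$$\limsup_n\frac{L_n}{\log n}\le\frac1H\quad\text{a.s.} \tag{5}$$

Next assume (DC) and take $h=r^{-1}\log(1/\beta)$. Given $X_{-\infty}^{-1}$, every value of $X_{r-1}$ has probability at most $\beta$, so $S_r\ge hr$. By (2), $S_k\ge hr\lfloor k/r\rfloor$ for all $k$, and therefore $D_h\le hr$. Now (4), with $\epsilon=1$, shows that

$$\sup_{n\ge2}\frac{L_n}{\log n}\le1+\frac{2+V_1+D_h}{h}, \tag{6}$$

and the right side is integrable.

For $m\ge2$ let $\Phi_m=\sup_{n\ge m}L_n/\log n$. By (5), (6) and dominated convergence, $\lim_m E\Phi_m\le1/H$. If $n\ge m$, the $i$th term in each of our three sums is at most $\Phi_m\circ T^i$, with the possible exception of the terms of $b_n$ with $i<m$. Each of those is at most $m$. (For $c_n$, use $\Lambda_i^i\le\Lambda_i^n$.) Thus

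$$\max\{a_n,b_n,c_n\}\le\frac{m^2}{n}+\frac1n\sum_{i=1}^n\Phi_m\circ T^i . \tag{7}$$

By the ergodic theorem, the right side tends to $E\Phi_m$ almost surely. Letting $m\to\infty$ bounds all three upper limits by $1/H$, which proves almost sure convergence.

Finally, with $m=2$ the right side of (7) converges in $L^1$. The nonnegative sequences $a_n$, $b_n$, $c_n$ are therefore uniformly integrable, and so they converge in $L^1$ as well. ∎

**Proof of Lemma 1:** For $j\ge1$, let $M_j$ be the length of the longest common prefix of the words $X_0^{j-1}$ and $X_{-j}^{-1}$. Then $L_n-1=\max_{1\le j\le n}M_j$. We claim that

$$P\{S_{M_j}>t\}\le2^{-t},\qquad t\ge0. \tag{8}$$

Condition on $X_{-\infty}^{-1}$, which fixes the word $X_{-j}^{-1}$. Call a prefix of this word *unlikely* if the conditional probability that $X_0X_1\cdots$ begins with it is less than $2^{-t}$. If $S_{M_j}>t$, then $X_0X_1\cdots$ begins with an unlikely prefix, and hence with the shortest unlikely prefix. That prefix, when it exists, is a single word determined by the past, and its conditional probability is less than $2^{-t}$. This proves (8).

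Now put

$$V_\epsilon=\sup_{j\ge1}\,\{S_{M_j}-(1+\epsilon)\log j\}.$$

The term $j=1$ shows that $V_\epsilon\ge0$. The stated inequality holds because $L_n-1=M_j$ for some $j\le n$. By (8) and the union bound, $P\{V_\epsilon>t\}\le2^{-t}\sum_{j\ge1} j^{-1-\epsilon}$ for $t\ge0$, so $V_\epsilon$ is integrable. ∎

**Proof of Lemma 2:** Fix $\epsilon>0$, and use (1) to choose $q\ge1$ with $H_q<H+\epsilon$. For words of length $k\ge q$ define the Markov approximation

$$Q(w_0^{k-1})=P(w_0^{q-1})\prod_{j=q}^{k-1}P(w_j|w_{j-q}^{j-1}),$$

where conditional probabilities given null events are taken to be zero. The values of $Q$ on $\mathcal A^k$ sum to at most 1. So at most $2^{k(H+\epsilon)}$ words $w\in\mathcal A^k$ satisfy $Q(w)\ge2^{-k(H+\epsilon)}$; call these words *typical*. By the ergodic theorem, $-k^{-1}\log Q(X_0^{k-1})\to H_q$ almost surely. Hence the event

$$G_K=\{X_0^{k-1}\text{ is typical for every } k\ge K\},\qquad K\ge q,$$

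has probability tending to 1 as $K\to\infty$.

Fix $K$, put $k=\lfloor(\log n)/(H+2\epsilon)\rfloor$, and let $n$ be large enough that $k\ge K$. Consider the positions $i\ge1$ at which a given word of length $k$ begins and $\Lambda_i^i\le k$. Any two such positions $i<i'$ satisfy $i'-i<k$. Otherwise the copy at $i$ would lie inside the window $X_0^{i'-1}$, forcing $\Lambda_{i'}^{i'}>k$. Each word therefore accounts for at most $k$ such positions, and the typical words together account for at most

$$k\,2^{k(H+\epsilon)}\le k\,n^{(H+\epsilon)/(H+2\epsilon)}=o(n).$$

Every other position $i$ with $T^ix\in G_K$ has $\Lambda_i^i>k$. By the ergodic theorem,

$$c_n\ge\frac{k}{\log n}\left(\frac1n\sum_{i=1}^n\mathbf 1_{G_K}\circ T^i-o(1)\right)\to\frac{P(G_K)}{H+2\epsilon}\quad\text{a.s.}$$

Let $K\to\infty$, and then let $\epsilon\downarrow0$ along a sequence. ∎

## III. Generalization to Weaker Conditions

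The Doeblin condition entered the proof only to bound $D_h$ for one value of $h$. We therefore obtain the following statement, whose first assertion is Theorem 1′ of [8].

**Theorem 2.** *Suppose $\{X_i\}$ is stationary and ergodic, with a finite alphabet and $H>0$. If $\sup_{n\ge2}L_n/\log n$ is integrable, then $a_n$, $b_n$, $c_n$ converge to $1/H$ almost surely and in $L^1$. This integrability holds whenever $ED_h<\infty$ for some $h>0$.*

**Proof:** Inequalities (3) and (5) and Lemma 2 do not involve (DC), and the argument following (6) uses only the integrability of $\Phi_2$. This gives the first assertion. The second follows from (6), which holds for every $h>0$. ∎

## IV. Infinite Alphabets

The proof also recovers the extension to processes with countable alphabets given in [8].

**Proposition.** *Theorems 1 and 2 remain true for a countable alphabet, provided $E\{-\log P(X_0)\}<\infty$.*

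**Proof:** The finiteness of $\mathcal A$ was used only to ensure that $H$ and the $H_q$ are finite and that (1) holds. All of these entropies are at most $E\{-\log P(X_0)\}$, so it remains to check (1). With $\varphi(t)=-t\log t$,

$$H_q=\sum_{s\in\mathcal A}E\,\varphi\big(P\{X_0=s|X_{-q}^{-1}\}\big),$$

and $H$ is the same sum with conditioning on $X_{-\infty}^{-1}$. Since $\varphi$ is continuous on $[0,1]$, martingale convergence and bounded convergence show that each term tends to the corresponding term of $H$. By Jensen's inequality, the term indexed by $s$ is at most $\varphi(P\{X_0=s\})$, which is summable over $s$. Dominated convergence gives (1). ∎
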